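# Misspecification Limits of Weighted-MOCU Active Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active learning by the weighted mean objective cost of uncertainty (MOCU) converges to the optimal binary classifier when the true model belongs to a finite uncertainty class. We study how far this assumption on the true model can be relaxed, over all choices of a continuous concave weighted MOCU. Consider $N\ge10$ candidates that may be queried repeatedly, at least three classes, and finitely many models with margin $\gamma\le1/2$. We show that the largest Kullback–Leibler model error that can always be tolerated is
$$\big(1+O(N^{-1/2})\big)\,\frac{\gamma}{N}\ln\frac{1+\gamma}{1-\gamma}.$$
Below this level, a suitable weight reaches the true optimal classifier almost surely. Above it, a single uncertainty class defeats every such weight, as well as BALD, expected loss reduction and discounted Bayes-optimal planning. For each of them there is a prior under which all candidates but one are misclassified forever, although the true labels are noise-free. Random sampling on the same problem has limiting excess error $O(\gamma/\sqrt N)$. For two classes and Hölder continuous criteria, we determine the level up to a constant factor at exponent $1/2$. Without a margin, every concave Hölder weighted MOCU can fail even when the true model lies in the support of the prior.

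## 1 INTRODUCTION

Many Bayesian active learning methods query the candidate with the largest expected decrease in a concave function of the posterior (DeGroot, 1962). Expected Loss Reduction (ELR) uses the classification error (Roy & McCallum, 2001), and BALD uses the entropy (Houlsby et al., 2011). Zhao et al. (2021a) observed that ELR can get stuck, and repaired it by weighting the MOCU. They proved convergence to the optimal classifier for binary labels, and argued that the forced exploration of $\epsilon$-greedy policies is then unnecessary. Convergence results followed for Soft MOCU (Zhao et al., 2021b) and for strictly proper scores (Tan et al., 2021).

These guarantees assume that the true model has positive prior mass. Related consistency theorems hold for a true model drawn from the prior (Kujala, 2016; Bect et al., 2019). In practice the uncertainty class is an approximation. For instance, the letter recognition experiment of Zhao et al. (2021a) uses 1000 sampled particles, none of which is the true model.

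A small example shows that the gap matters. Take two candidates, two models and any $t\in(0,1/4]$, with the following probabilities of class 1.

| | $x_1$ | $x_2$ |
|---|---|---|
| $\theta_1$ | $0$ | $0.9$ |
| $\theta_2$ | $t$ | $0.1$ |
| true model | $0$ | $0.1$ |

The model $\theta_2$ is arbitrarily close to the truth for small $t$. Yet if its prior mass is below $t/8$, the weighted-MOCU method of Zhao et al. queries $x_1$ forever and always misclassifies $x_2$ (Appendix B). A different weight repairs this example. We ask how much model error the *best* weight can tolerate.

Active learning bias under misspecification is well recognized; Sloman et al. (2022) examine it for Bayesian adaptive design. The closest theory that we know is in economics. Fudenberg et al. (2021) study the possible long-run outcomes of misspecified learning from endogenous data. Frick et al. (2023) show that vanishingly small misspecification can cause extreme failures in environments where learning is slow, so the qualitative phenomenon in the example is known. Our results optimize over the acquisition function and locate the level of model error at which every choice fails. This includes choices that learn exponentially fast under a correct model.

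Write $D_\gamma=\gamma\ln\frac{1+\gamma}{1-\gamma}$. For $N\ge10$ candidates and finite uncertainty classes with margin $\gamma\le1/2$, we prove the following.

1. With three or more classes, no continuous concave criterion that is positive whenever MOCU is positive can always tolerate a model error above $D_\gamma/(N-1)$. The excess error can stay at $1-1/N$ or more, even with forced exploration of vanishing frequency (Theorem 1).
2. Every model error below $(1-3/\sqrt N)D_\gamma/N$ is tolerated by some weighted MOCU. An explicit square-root weight tolerates every error below $\gamma^2/(2N)$ (Theorem 2).
3. With two classes, criteria of Hölder exponent $\alpha$ can fail at model error $O(\gamma^2/(\alpha N))$ once $N$ is large compared with $1/\alpha$ (Theorem 3).

Finally, for a countable class without a margin, every concave Hölder weighted MOCU can fail at model error zero (Theorem 4). In all these counterexamples the prior is chosen after the criterion.

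## 2 BACKGROUND

**Optimal Bayesian classifier.** The pool $\mathcal X$ has $N$ candidates with test probabilities $p(x)>0$, and the labels are $0,\dots,m-1$. Each model $\theta\in\Theta$ specifies $p(y|x,\theta)$ and has an optimal classifier $\psi_\theta(x)=\arg\max_yp(y|x,\theta)$. The class $\Theta$ is finite except in Theorem 4. It has *margin* $\gamma>0$ if
$$p(\psi_\theta(x)|x,\theta)-p(y|x,\theta)\ge\gamma\qquad\text{for all }\theta,\ x,\ y\ne\psi_\theta(x).$$
Under a posterior $\pi$, the optimal Bayesian classifier (OBC) $\psi_\pi$ maximizes $\mathbb E_\pi[p(y|x,\theta)]$ over $y$. The MOCU (Yoon et al., 2013) is
$$\mathcal M(\pi)=\mathbb E_{p(x)}\mathbb E_{\pi}\big[p(\psi_\theta(x)|x,\theta)-p(\psi_\pi(x)|x,\theta)\big].$$
With a margin, $\mathcal M(\pi)=0$ exactly when all models in the support of $\pi$ have the same optimal classifier.

**Active learning.** As in the convergence theorem of Zhao et al. (2021a), a candidate may be queried repeatedly, and each query returns a fresh label. The posterior after $k$ queries is $\pi^k$.

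**Misspecification.** Labels come from a true model $p^*(y|x)$, which need not belong to $\Theta$. The *model error* is
$$d(p^*,\Theta)=\inf_{\theta\in\Theta}\max_{x\in\mathcal X}\mathrm{KL}\big(p^*(\cdot|x)\,\|\,p(\cdot|x,\theta)\big).$$
The *excess error* of a classifier $\psi$ is $\mathbb E_{p(x)}[\max_yp^*(y|x)-p^*(\psi(x)|x)]$.

## 3 MOCU-BASED ACTIVE LEARNING UNDER MISSPECIFICATION

### 3.1 POTENTIALS AND WEIGHTED MOCU

A *potential* is a continuous concave function $\Phi\ge0$ of the posterior that vanishes at point masses and is positive whenever $\mathcal M>0$. It may be tailored to $\Theta$ and $p(x)$ in any way. Its *greedy rule* queries a maximizer of
$$U(x;\pi)=\Phi(\pi)-\mathbb E_{p(y|x)}\big[\Phi(\pi(\cdot|x,y))\big].\tag{1}$$

We call a potential a *weighted MOCU* if it also vanishes whenever $\mathcal M=0$. These are exactly the continuous concave functions of the form proposed by Zhao et al. (2021a, Eq. 9), where each loss difference in $\mathcal M$ is multiplied by a positive weight $w(\pi,x,\theta)$. Indeed, positive weights preserve the zero set, and conversely one may take $w=\Phi/\mathcal M$ wherever $\mathcal M>0$.

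The definition covers the following methods.

- ELR and the binary method of Zhao et al. use Lipschitz weighted MOCUs.
- BALD, Soft MOCU, and the logarithmic and Brier criteria of Tan et al. (2021) use potentials, up to a linear term that does not affect (1).
- Non-myopic discounted planning is also covered. For $0<\lambda<1$, let $\Phi(\pi)$ be the least value of $\sum_k\lambda^k\,\mathbb E\mathcal M(\pi^k)$ over all policies started from $\pi$. This is an infimum of uniformly bounded linear functions, and it lies between $\mathcal M$ and $\mathcal M/(1-\lambda)$. It is therefore a Lipschitz weighted MOCU. By Bellman's equation, its greedy rule is the Bayes-optimal policy.

A potential is *$\alpha$-Hölder*, with $0<\alpha\le1$, if $|\Phi(\pi)-\Phi(\pi')|\le H\|\pi-\pi'\|_1^\alpha$ for some $H$.

We say that $\Phi$ **tolerates** $\varepsilon$ on $\Theta$ if its greedy rule almost surely gives an OBC with zero excess error from some iteration on. This must hold for every full-support prior, every tie-breaking rule, and every $p^*$ with $d(p^*,\Theta)\le\varepsilon$.

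It is convenient to leave posteriors unnormalized. For a nonnegative vector $\mu$ of total mass $|\mu|$, put $\Phi(\mu)=|\mu|\Phi(\mu/|\mu|)$ and $\Phi(0)=0$. Then
$$U(x;\mu)=\Phi(\mu)-\sum_y\Phi\big(\mu\cdot p(y|x,\cdot)\big),\tag{2}$$
where the product is entrywise. Rescaling $\mu$ does not change the maximizers. Unit vectors are denoted by $e_\theta$ or $e_i$. All lemmas are proved in Appendix A.

**Lemma 1** *Let $\Phi$ be a potential.*

*(i) $\Phi(\mu+\nu)\ge\Phi(\mu)+\Phi(\nu)$. In particular, $\Phi$ is monotone.*

*(ii) If $0\le\mu_j\le\mu$ for $j=1,\dots,r$, then $\sum_j[\Phi(\mu)-\Phi(\mu-\mu_j)]\ge\Phi(\sum_j\mu_j)$.*

*(iii) If $m=2$, $\Phi$ is $\alpha$-Hölder and $|\mu|+|\nu|\le B$, then $|U(x;\mu+\nu)-U(x;\mu)|\le8HB^{1-\alpha}|\nu|^\alpha$.*

### 3.2 ANALYSIS OF ARBITRARY POTENTIALS

The construction uses a query that promises to settle a relevant uncertainty through labels that never occur. Let $N=n+1\ge3$, $\gamma\le1/2$ and $D_\gamma/n<\varepsilon\le\ln(4/3)$. This range is nonempty because $D_\gamma/n\le(\ln3)/4<\ln(4/3)$. For $\beta\in(0,1/6]$, define
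$$P=\Big(\beta,\tfrac{1-\beta+\gamma}2,\tfrac{1-\beta-\gamma}2\Big),\qquad Q=\Big(\beta,\tfrac{1-\beta-\gamma}2,\tfrac{1-\beta+\gamma}2\Big).$$
Since $\mathrm{KL}(P\|Q)\to D_\gamma$ as $\beta\to0$, we can fix $\beta$ and $t$ with
$$\mathrm{KL}(P\|Q)/n<-\ln(1-t)<\varepsilon.\tag{3}$$
The table gives the distributions of the labels $0,1,2$. Any further label has probability zero.

| | $x_0$ | $x_j$, $1\le j\le n$ |
|---|---|---|
| $\theta_0$ | $(1-t,\ t,\ 0)$ | $P$ |
| $\theta_i$, $1\le i\le n$ | $(1-t,\ 0,\ t)$ | $Q$ if $j=i$, otherwise $P$ |
| $\theta^\circ$ | $(e^{-\varepsilon},\ 1-e^{-\varepsilon},\ 0)$ | $(1,0,0)$ |
| true model | $(1,0,0)$ | $(1,0,0)$ |

The class has margin $\gamma$, because $t<1-e^{-\varepsilon}\le1/4$ and $\beta\le(1-\beta-\gamma)/2$. The model $\theta^\circ$ shows that $d(p^*,\Theta)\le\varepsilon$.

Write a posterior as $(1,\delta,b)$, with mass $1$ on $\theta_0$, masses $\delta=(\delta_1,\dots,\delta_n)$ on $\theta_1,\dots,\theta_n$, and mass $b$ on $\theta^\circ$. The next lemma is the main step.

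**Lemma 2** *For every potential there is a vector $\delta$ with positive entries such that*
$$U(x_0;(1,\delta,0))>\max_{1\le j\le n}U(x_j;(1,\delta,0)).$$

The reason is informational. If the lemma failed, then near $\theta_0$ one of $x_1,\dots,x_n$ would always remove almost a fraction $t$ of the potential in expectation. By (3), these queries cannot rule out $n$ separate alternatives that quickly.

**Theorem 1** *Let $m\ge3$, $N\ge3$, $\gamma\le1/2$ and $\varepsilon>D_\gamma/(N-1)$. For every $p(x)$, there are a class $\Theta$ of $N+1$ models with margin $\gamma$ and a noise-free true model with $d(p^*,\Theta)\le\varepsilon$ such that the following holds.*

*For every potential and every function $g(k)=o(k)$, there is a full-support prior under which the OBC has excess error at least $1-1/N$ at every iteration. This holds for every learner that departs from the greedy rule in at most $g(k)$ of its first $k$ queries, for all $k$.*

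**Proof.** Decreasing $\varepsilon$ if needed, use the construction above, with $x_0$ a candidate of smallest test probability. Take $\delta$ from Lemma 2. By continuity, there is $\bar b\in(0,1/6)$ such that $x_0$ is the unique maximizer of $U(\cdot\,;(1,\delta,b))$ for all $b\le\bar b$.

Every observed label is 0. At each candidate, this label has the same probability under $\theta_0,\dots,\theta_n$. Starting from $(1,\delta,b_0)$, the posterior therefore always has the form $(1,\delta,b_k)$, with the same $\delta$. A query at $x_0$ multiplies $b_k$ by $\varrho=e^{-\varepsilon}/(1-t)<1$. Any other query multiplies it by $1/\beta$.

Since $g(k)=o(k)$, we can choose $b_0>0$ with
$$b_0\,\varrho^k(\beta\varrho)^{-g(k)}\le\bar b\qquad\text{for all }k\ge0.$$
By induction, every greedy query is $x_0$, and $b_k\le\bar b$ for all $k$. At each $x_j$ with $j\ge1$, the predictive probability of label 0 is then at most $\beta+\bar b<1/3$. Hence the OBC predicts 1 or 2 there, and its excess error is $1-p(x_0)\ge1-1/N$. ∎

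### 3.3 WEIGHTED MOCU WITH MATCHING TOLERANCE

We now show that the level in Theorem 1 is asymptotically exact. The first step is a change of measure, in the manner of Schwartz (1965).

**Lemma 3** *Let $\Theta$ have margin $\gamma$. Suppose that a potential satisfies*
$$\max_xU(x;\pi)\ge(1-e^{-s})\,\Phi(\pi)\qquad\text{for all }\pi.\tag{4}$$
*Then it tolerates every $\varepsilon<\min(s,\gamma^2/2)$.*

Let $q_{x,i}=\pi\{\theta:\psi_\theta(x)=i\}$, and define
$$\Phi_{1/2}(\pi)=\mathbb E_{p(x)}\sum_{i<j}\sqrt{q_{x,i}\,q_{x,j}}.\tag{5}$$
This applies the square-root splitting criterion of Kearns & Mansour (1999) to the posterior of the optimal label.

**Lemma 4** *If $\Theta$ has margin $\gamma$, then $\Phi_{1/2}$ is a $\frac12$-Hölder weighted MOCU and satisfies (4) with $s=\gamma^2/(2N)$.*

Since $D_\gamma\approx2\gamma^2$ for small $\gamma$, this is about a factor of four below Theorem 1. To close the gap we use a *voting strategy*, a version of Wald's (1945) sequential test with a rising boundary. It keeps a count of each label at each candidate. The *lead* of a candidate is its largest count minus its second largest. The strategy queries a candidate of smallest lead, and guesses the most frequent label at every candidate. Ties are broken in a fixed order.

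**Lemma 5** *Let $N\ge10$, let $\theta$ have margin $\gamma\le1/2$, and put $s_N=(1-3/\sqrt N)D_\gamma/N$. For any initial counts, there is a constant $C$ such that the guess after $k$ labels from $\theta$ differs from $\psi_\theta$ with probability at most $Ce^{-s_Nk}$.*

**Theorem 2** *Let $m\ge2$, and let $\Theta$ be finite with margin $\gamma$.*

*(a) The weighted MOCU (5) tolerates every $\varepsilon<\gamma^2/(2N)$.*

*(b) If $N\ge10$ and $\gamma\le1/2$, then every $\varepsilon<(1-3/\sqrt N)D_\gamma/N$ is tolerated by some weighted MOCU.*

**Proof.** Part (a) follows from Lemmas 3 and 4. For (b), fix $s\in(\varepsilon,s_N)$. A *strategy* $S$ assigns a guessed classifier and a next query to each finite label sequence. Its cost under $\theta$ is
$$C_\theta(S)=\sum_{k\ge0}e^{sk}\,\mathbb P_\theta(\text{the guess after }k\text{ labels differs from }\psi_\theta).$$
Call $S$ *admissible* if its continuation after every finite label sequence, including the empty one, has finite cost under every $\theta\in\Theta$. The voting strategy is admissible by Lemma 5, since its continuations are voting strategies with other initial counts. Define
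$$\Phi(\mu)=\inf_{S\text{ admissible}}\ \sum_\theta\mu(\theta)\,C_\theta(S).\tag{6}$$

This function is finite, nonnegative, concave, homogeneous, monotone and upper semicontinuous. If $\pi'\to\pi$, then $\pi'\ge(1-o(1))\pi$ entrywise, so it is also lower semicontinuous.

If $\mathcal M(\pi)>0$, the term $k=0$ gives $\Phi(\pi)\ge1-\max_f\pi\{\psi_\theta=f\}>0$. If $\mathcal M(\pi)=0$, the models in the support share an optimal classifier $f$. Modify the voting strategy so that it guesses $f$ up to time $T$. It remains admissible, and its cost under these models is the tail of a convergent series. Letting $T\to\infty$ gives $\Phi(\pi)=0$. Thus $\Phi$ is a weighted MOCU.

Let $S$ be admissible, with first query $x$ and continuations $S_y$. Each $S_y$ is admissible, so
$$\sum_\theta\pi(\theta)C_\theta(S)\ge e^s\sum_y\sum_\theta\pi(\theta)p(y|x,\theta)C_\theta(S_y)\ge e^s\big[\Phi(\pi)-U(x;\pi)\big].$$
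Taking the infimum over $S$ gives (4). Finally, $D_\gamma\le2\gamma^2/(1-\gamma)\le4\gamma^2$, so $\varepsilon<\gamma^2/2$ and Lemma 3 applies. ∎

Let $\varepsilon^*(N,\gamma,m)$ be the supremum of the $\varepsilon$ such that, for every $p(x)$ and every finite class with margin $\gamma$, some potential tolerates $\varepsilon$. Theorems 1 and 2 give the threshold.

**Corollary 1** *For $m\ge3$, $N\ge10$ and $\gamma\le1/2$,*
$$\Big(1-\frac3{\sqrt N}\Big)\frac{D_\gamma}N\ \le\ \varepsilon^*(N,\gamma,m)\ \le\ \frac{D_\gamma}{N-1}.$$
*The same bounds hold if only weighted MOCUs are allowed.*

### 3.4 BINARY CLASSIFICATION

Theorem 1 uses two unobserved labels to keep the wrong models at fixed odds. With binary labels those odds move, and we compare rates of decay instead. This is where Hölder continuity is used. Both theorems below are proved in Appendix C.

**Theorem 3** *Let $m=2$, $\gamma\le1/2$ and $\alpha\in(0,1]$. Let $n\ge2/\alpha$ be an integer, $N\ge2n+2$ and $\varepsilon>D_\gamma/(\alpha n)$. For any set $V$ of $N-2n-1$ candidates, there are a class of $n+2$ models with margin $\gamma$ and a true model with $d(p^*,\Theta)\le\varepsilon$ such that the following holds.*

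*For every $\alpha$-Hölder potential and every $\kappa\in(0,1)$, there is a full-support prior under which, with probability at least $1-\kappa$, the greedy rule never queries $V$ and the excess error is always at least $p(V)$.*

Take $n=\lfloor N/2\rfloor-1$ and compare with Theorem 2(a). For $N\ge10$ and $\gamma\le1/2$, the best tolerance of $\frac12$-Hölder potentials in binary classification is then $\Theta(\gamma^2/N)$.

For an infinite class, one might hope to replace positive prior mass by membership in the Kullback–Leibler support of the prior, as in Schwartz's theorem for i.i.d. data. Without a margin, this is impossible.

**Theorem 4** *There are a binary problem with four candidates, one of which we call $v$, a countable class $\Theta$, and a noise-free true model with $d(p^*,\Theta)=0$ such that the following holds.*

*For every $p(x)$ and every Hölder weighted MOCU, there is a prior, positive on every model, under which the greedy rule never queries $v$ and the excess error is always at least $p(v)$. Nevertheless, $\mathcal M(\pi^k)\to0$. Under random sampling, the OBC is optimal from the first query of $v$ onward.*

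Here MOCU tends to zero, just as in the convergence theorem of Zhao et al. (2021a), while the true error can stay arbitrarily close to one.

## 4 COMPARISON WITH RANDOM SAMPLING

The failure in Theorem 1 is caused by the choice of queries. The following standard consequence of the argument of Berk (1966) makes this precise.

**Proposition 1** *Let $\Theta$ be finite, let the prior have full support, and let $d(p^*,\Theta)\le\varepsilon$. Suppose that in each iteration, independently with probability $\xi>0$, the query is drawn from $p(x)$. Then the limit superior of the excess error is at most $\sqrt{2\varepsilon/\xi}$ almost surely.*

**Proof.** Let $I(\theta)=\mathbb E_{p(x)}\mathrm{KL}(p^*(\cdot|x)\|p(\cdot|x,\theta))$. A model with $I(\theta)=\infty$ is almost surely eliminated in finite time. For any other model, the log-likelihood ratio against $p^*$ has bounded increments with conditional mean at most $-\xi I(\theta)$. For a model attaining $d(p^*,\Theta)$, the conditional mean is at least $-\varepsilon$. By the martingale strong law, the posterior concentrates on $\{I\le\varepsilon/\xi\}$.

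By the Pinsker and Jensen inequalities, these models are within $\sqrt{2\varepsilon/\xi}$ of $p^*$ in average $\ell_1$ distance, and so are their mixtures. The excess error of the OBC is at most the average $\ell_1$ distance between the predictive distribution and $p^*$. ∎

For example, take $N=10^4$, $\gamma=0.1$ and $m\ge3$. Every finite class admits a weighted MOCU that tolerates $\varepsilon=1.94\times10^{-6}$. At $\varepsilon=2.01\times10^{-6}$, our bounds give the following comparison.

| Query rule | Worst-case limiting excess error |
|---|---|
| Greedy rule of any potential | at least $0.9999$ |
| The same, with $o(k)$ forced queries among the first $k$ | at least $0.9999$ |
| The same, with 1% random queries | at most $0.021$ |
| Random sampling | at most $0.0021$ |

Exploration at a constant rate therefore gives a protection that no concave weighted MOCU can supply.

## 5 CONCLUSIONS

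For finite classes with margin $\gamma\le1/2$ and at least three labels, the assumption that the true model lies in the uncertainty class can be relaxed by $(1+o(1))D_\gamma/N$ in Kullback–Leibler divergence, and no further. Beyond that level, the worst-case limiting error of the best potential jumps from zero to nearly one. Discounted planning over an infinite horizon fails in the same way, so the obstruction does not come from myopia.

The results are worst-case statements. The counterexamples use unfavorable priors and true models in which some labels never occur. The weight (6) is not claimed to be efficiently computable, and non-concave weighting schemes are not covered. For binary labels, the exact constant and the case of non-Hölder potentials remain open.

# Appendix

## A. PROOFS OF LEMMAS

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $w$ ever reaches $a>0$ with probability at most $w/a$.

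**Proof of Lemma 1.** A concave homogeneous function is superadditive, and $\Phi\ge0$ then gives monotonicity. For (ii), superadditivity yields
$$\sum_j\Phi(\mu-\mu_j)+\Phi\Big(\sum_j\mu_j\Big)\le\Phi(r\mu)=r\Phi(\mu).$$
For (iii), note that $\Phi\le2H$ on probability vectors, since it vanishes at point masses. The normalizations of $\mu$ and $\mu+\nu$ are within $2|\nu|/(|\mu|+|\nu|)$ in $\ell_1$. Hence
$$0\le\Phi(\mu+\nu)-\Phi(\mu)\le2H|\nu|+H|\mu|\Big(\frac{2|\nu|}{|\mu|+|\nu|}\Big)^\alpha\le4HB^{1-\alpha}|\nu|^\alpha.$$
Apply this to the one positive and two negative terms of (2). ∎

**Proof of Lemma 2.** Omit the coordinate $b=0$, and write $\varphi(\delta)=\Phi(1,\delta)$ and $U_j(\delta)=U(x_j;(1,\delta))$. Let $\delta^{j,y}$ be $\delta$ with its $j$-th entry multiplied by $Q(y)/P(y)$. By (2) and homogeneity,
$$U_0(\delta)=t\,[\varphi(\delta)-\Phi(0,\delta)],\qquad U_j(\delta)=\varphi(\delta)-\sum_yP(y)\varphi(\delta^{j,y})\quad(j\ge1).\tag{7}$$
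By continuity, it suffices to find a nonnegative $\delta$ with the strict inequality. Suppose instead that
$$\max_{j\ge1}U_j(\delta)\ge U_0(\delta)\qquad\text{for all }\delta\ge0.\tag{8}$$

*Step 1: $\varphi$ has infinite slope along each axis.* Fix $i$ and let $u>0$. The models $\theta_0$ and $\theta_i$ have different optimal classifiers, so $\varphi(ue_i)>0$. They agree at $x_j$ for $j\notin\{0,i\}$, so $U_j(ue_i)=0$ for these $j$. Also $\Phi(0,ue_i)=0$. Thus (8) gives
$$U_i(ue_i)\ge t\,\varphi(ue_i).\tag{9}$$
By concavity and $\varphi(0)=0$, the ratio $\varphi(ue_i)/u$ tends to a limit $L\in(0,\infty]$ as $u\downarrow0$. If $L$ were finite, (7) would give $U_i(ue_i)/u\to L-\sum_yQ(y)L=0$. This contradicts (9), so $L=\infty$.

*Step 2: a uniform relative gain near zero.* We have $\Phi(0,\delta)\le|\delta|\max_\pi\Phi(\pi)$. If $\delta_i$ is the largest entry of $\delta$, then $\delta_i\ge|\delta|/n$ and $\varphi(\delta)\ge\varphi(\delta_ie_i)$. By Step 1, $\Phi(0,\delta)/\varphi(\delta)\to0$ as $\delta\to0$.

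Using (3), fix $t'<t$ with $-\ln(1-t')>\mathrm{KL}(P\|Q)/n$. By (7) and (8), there is $r>0$ such that, whenever $0<|\delta|<r$, some $j\ge1$ satisfies
$$\sum_yP(y)\varphi(\delta^{j,y})\le(1-t')\varphi(\delta).\tag{10}$$

*Step 3: this gain is impossible.* Let $Y_1,Y_2,\dots$ be independent with law $P$, and start from $\delta(0)=(r/2n,\dots,r/2n)$. While $|\delta(k)|<r$, take the first $j$ satisfying (10) and set $\delta(k+1)=\delta(k)^{j,Y_{k+1}}$. Stop when $|\delta(k)|\ge r$.

The stopped process $|\delta(k)|$ is a nonnegative martingale started at $r/2$. So with probability at least $1/2$ it never stops. By (10), the stopped process $W_k=(1-t')^{-k}\varphi(\delta(k))$ is a nonnegative supermartingale, and is therefore almost surely bounded.

Put $c=\min_i\varphi(re_i)/r>0$. On the event of never stopping, monotonicity and concavity give
$$\varphi(\delta(k))\ge c\max_i\delta_i(k)\ge c\Big(\prod_i\delta_i(k)\Big)^{1/n}=\frac{cr}{2n}\exp\Big(\frac1n\sum_{l=1}^k\ln\frac{Q(Y_l)}{P(Y_l)}\Big).$$
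By the strong law, the exponent is $-k\,\mathrm{KL}(P\|Q)/n+o(k)$ almost surely. The choice of $t'$ then forces $W_k\to\infty$ almost surely on this event, a contradiction. ∎

**Proof of Lemma 3.** We first show that $\mathcal M\le C_1\Phi$ for some constant $C_1$. Suppose $\mathcal M(\pi)>0$. Let $\theta$ be a model of largest mass, and let $\theta'$ have the largest mass among the models whose optimal classifier differs from $\psi_\theta$. Comparing the OBC with $\psi_\theta$ gives $\mathcal M(\pi)\le|\Theta|\pi(\theta')$. Monotonicity gives $\Phi(\pi)\ge\pi(\theta')\Phi(e_\theta+e_{\theta'})$. The last factor is positive and takes finitely many values, which proves the claim.

Now draw $\theta$ from the prior and run the greedy rule. By (4), $\mathbb E\,\mathcal M(\pi^k)\le C_1e^{-sk}\Phi(\pi^0)$. Let $\theta^\circ$ attain $d(p^*,\Theta)$, and let $E_k$ be the event $\psi_{\pi^k}\ne\psi_{\theta^\circ}$. The expected MOCU is the prior average of the expected excess error, so
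$$\mathbb E\,\mathcal M(\pi^k)\ge\pi^0(\theta^\circ)\,\gamma\,\min_xp(x)\ \mathbb P_{\theta^\circ}(E_k).$$
Hence $\mathbb P_{\theta^\circ}(E_k)\le C_2e^{-sk}$.

Let $\Lambda_k$ be the log-likelihood ratio of $p^*$ against $\theta^\circ$ for the first $k$ labels. Under the true law $\mathbb P^*$, its increments are bounded and have conditional mean at most $\varepsilon$. Fix $s'\in(\varepsilon,s)$. By the martingale strong law, $\Lambda_k\le s'k$ for all large $k$, almost surely. The query rule is the same under both laws, so
$$\mathbb P^*(E_k,\ \Lambda_k\le s'k)\le e^{s'k}\,\mathbb P_{\theta^\circ}(E_k)\le C_2e^{-(s-s')k}.$$
By the Borel–Cantelli lemma, the OBC eventually equals $\psi_{\theta^\circ}$.

It remains to check that $\psi_{\theta^\circ}$ is optimal for $p^*$. Suppose $p^*(y|x)\ge p^*(\psi_{\theta^\circ}(x)|x)$ for some $x$ and $y\ne\psi_{\theta^\circ}(x)$. Then $p^*(\cdot|x)$ and $p(\cdot|x,\theta^\circ)$ are at $\ell_1$ distance at least $\gamma$. Pinsker's inequality gives $\varepsilon\ge\gamma^2/2$, a contradiction. ∎

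**Proof of Lemma 4.** Each term of (5) is a geometric mean of two linear functions, so it is concave and $\frac12$-Hölder. The sum vanishes exactly when the models in the support share an optimal classifier.

Choose the candidate $x$ with the largest contribution to (5). This contribution is at least $\Phi_{1/2}(\pi)/N$. For each $i$ with $q_{x,i}>0$, let $P_i$ be the predictive distribution at $x$ conditional on $\psi_\theta(x)=i$. For $i\ne j$, the margin gives $P_i(i)-P_i(j)\ge\gamma$ and $P_j(j)-P_j(i)\ge\gamma$, so $\|P_i-P_j\|_1\ge2\gamma$.

Querying $x$ multiplies $\sqrt{q_{x,i}q_{x,j}}$ in expectation by $A=\sum_y\sqrt{P_i(y)P_j(y)}$. The Cauchy–Schwarz inequality gives $\|P_i-P_j\|_1^2\le(2-2A)(2+2A)$, so $A\le\sqrt{1-\gamma^2}\le1-\gamma^2/2$. By concavity, no other term increases in expectation. Thus $U(x;\pi)\ge\frac{\gamma^2}{2N}\Phi_{1/2}(\pi)$, which implies (4). ∎

**Proof of Lemma 5.** Let $h\ge1$ bound the initial counts. Put
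$$\rho=\frac{1-\gamma}{1+\gamma},\qquad\kappa=\frac3{\sqrt N},\qquad\ell=\Big\lfloor\frac{(1-\kappa)\gamma k}N\Big\rfloor.$$
It suffices to treat $k$ large enough that $\ell\ge h$ and $\kappa\gamma k\ge Nh$. Note that $\rho^\ell\le\rho^{-1}e^{-s_Nk}$.

For $y\ne\psi_\theta(x)$, let $S_{x,y}$ be the count of $\psi_\theta(x)$ minus the count of $y$ at $x$. If these labels have probabilities $a$ and $b$, then $a-b\ge\gamma$ and $a+b\le1$, so $b\le\rho a$. A query at $x$ multiplies $\rho^{S_{x,y}}$ in expectation by $1+(1-\rho)(b/\rho-a)\le1$. Hence $\rho^{S_{x,y}}$ is a supermartingale.

Let $\tau$ be the first time at which all leads are at least $\ell$. A wrong guess at time $k$ requires one of three events.

*(i) $\tau\le k$, and the guess at time $\tau$ is wrong.* Then some $S_{x,y}$ has reached $-\ell$. By Ville's inequality, this has probability at most $Nm\rho^{\ell-h}$.

*(ii) $\tau\le k$, the guess at time $\tau$ is right, and a later guess is wrong.* Then some $S_{x,y}$ falls from at least $\ell$ at time $\tau$ to at most 0. This has probability at most $Nm\rho^\ell$.

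*(iii) $\tau>k$.* So far only candidates with lead below $\ell$ have been queried, so all leads at time $k$ are at most $\ell$. Each $x$ therefore has a label $y(x)\ne\psi_\theta(x)$ with $S_{x,y(x)}\le\ell$.

Fix one of the at most $m^N$ maps $y(\cdot)$. The sum $Z=\sum_xS_{x,y(x)}$ starts at $-Nh$ or above. Its increments lie in $[-1,1]$ and have conditional mean at least $\gamma$. The Azuma–Hoeffding inequality gives
$$\mathbb P(Z_k\le N\ell)\le\exp\Big(-\frac{(\kappa\gamma k-Nh)^2}{2k}\Big)\le e^{\kappa\gamma Nh}\,e^{-9\gamma^2k/(2N)}.$$
Since $D_\gamma\le4\gamma^2$, all three events have probability $O(e^{-s_Nk})$. ∎

## B. DETAILS OF THE EXAMPLE IN THE INTRODUCTION

Zhao et al. (2021a) use $\Phi=\mathbb E_{p(x)}[K_x-cK_x^2]$ with $0<c\le1$, where $K_x$ is the contribution of $x$ to MOCU. Let $\delta=\pi(\theta_2)\in(0,t/8)$. Then $K_{x_1}=0$ under every posterior, and $K_{x_2}=0.8\delta$.

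A query at $x_2$ gives a new mass $\delta'\le9\delta<1/2$ with mean $\delta$. Therefore
$$U(x_2;\pi)=0.64\,c\,p(x_2)\operatorname{Var}(\delta')\le5.76\,p(x_2)\,\delta^2.$$
After a query at $x_1$, the expected value of $K_{x_2}$ is $0.8\delta(1-t)$. Therefore
$$U(x_1;\pi)\ge p(x_2)\,(0.8\,\delta t-0.64\,\delta^2)>5.76\,p(x_2)\,\delta^2.$$
The method queries $x_1$ and observes label 0, which decreases $\delta$. The argument then repeats, and the excess error stays at $0.8\,p(x_2)$.

## C. CONSTRUCTIONS FOR BINARY CLASSIFICATION

The tables in this section give probabilities of class 1.

**Proof of Theorem 3.** Since $\alpha n\ge2$, we may decrease $\varepsilon$ so that $D_\gamma/(\alpha n)<\varepsilon\le\ln(4/3)$. Name the candidates outside $V$ as $a_0,\dots,a_n,z_1,\dots,z_n$. Put $\eta_\pm=(1\pm\gamma)/2$ and $t=1-e^{-D_\gamma/n}$. Choose $u\in(0,\eta_-)$ with $\mathrm{KL}(\mathrm{Ber}(\eta_-)\|\mathrm{Ber}(u))=\varepsilon$.

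| | $a_j$ | $z_j$ | $v\in V$ |
|---|---|---|---|
| $\theta_i$, $0\le i\le n$ | $t$ if $j=i$, otherwise $0$ | $\eta_+$ if $j=i$, otherwise $\eta_-$ | $1$ |
| $\theta^\circ$ | $1-e^{-\varepsilon}$ | $u$ | $0$ |
| true model | $0$ | $\eta_-$ | $0$ |

The class has margin $\gamma$, and $d(p^*,\Theta)\le\varepsilon$. Give each $\theta_i$ unnormalized prior mass 1, and give $\theta^\circ$ mass $b$. Let $\lambda_i(k)$ and $\lambda_\circ(k)$ be the likelihood ratios of the models against the truth. The posterior is proportional to $\mu_k+\nu_k$, where $\mu_k=\sum_i\lambda_i(k)e_{\theta_i}$ and $\nu_k=b\lambda_\circ(k)e_{\theta^\circ}$.

*Rates of decay.* Generate the labels at all the $z_j$ from one i.i.d. $\mathrm{Ber}(\eta_-)$ sequence, used in order. Its $l$-th term adds some $F_l$ to $\ln\lambda_\circ$ and some $G_l$ to $\sum_{i\ge1}\ln\lambda_i$, whichever $z_j$ is queried. The pairs $(F_l,G_l)$ are i.i.d. with means $(-\varepsilon,-D_\gamma)$.

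Choose $\zeta>0$ with $\sigma:=(D_\gamma+\zeta)/n\le\alpha(\varepsilon-\zeta)$. By the strong law, there is $R\ge0$, independent of $b$, such that with probability at least $1-\kappa/2$,
$$\sum_{l\le j}F_l\le R-(\varepsilon-\zeta)j\quad\text{and}\quad\sum_{l\le j}G_l\ge-R-(D_\gamma+\zeta)j\qquad\text{for all }j.$$
A query at $a_j$ multiplies $\lambda_\circ$ by $e^{-\varepsilon}$ and $\lambda_j$ by $e^{-D_\gamma/n}$, and leaves the other ratios unchanged. On the event above, as long as $V$ has not been queried, we therefore have
$$\lambda_\circ(k)\le e^{R-\sigma k/\alpha},\qquad\lambda_0(k)\ge e^{-\sigma k},\qquad\max_{i\ge1}\lambda_i(k)\ge e^{-R-\sigma k}.\tag{11}$$
Moreover, $|\mu_k|$ is a nonnegative supermartingale under the truth. With probability at least $1-\kappa/2$, it stays below $2(n+1)/\kappa$. Work on both events, set $B=2(n+1)/\kappa+1$, and require $be^R<1$.

*Comparison of gains.* By (2), $U(a_j;\mu_k)=\Phi(\mu_k)-\Phi(\mu_k-t\lambda_j(k)e_{\theta_j})$. Put $c=\min_{i\ge1}\Phi(e_{\theta_0}+e_{\theta_i})>0$. Lemma 1(ii), monotonicity and (11) give
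$$\max_jU(a_j;\mu_k)\ge\frac{t\,\Phi(\mu_k)}{n+1}\ge\frac{tce^{-R}}{n+1}\,e^{-\sigma k}.$$
In contrast, $U(v;\mu_k)=0$ for $v\in V$. By Lemma 1(iii), adding $\nu_k$ changes each gain by at most $8HB^{1-\alpha}(be^R)^\alpha e^{-\sigma k}$.

For small enough $b$, some $a_j$ is thus strictly preferred to every $v\in V$, whatever the value of $k$. By induction, $V$ is never queried. Finally, (11) gives $|\nu_k|<\lambda_0(k)$, so the OBC always predicts class 1 on $V$. ∎

**Proof of Theorem 4.** The candidates are $a,a',z,v$. For $j\ge1$, let $t_j=2^{-j-1}$ and define three models.

| | $a$ | $a'$ | $z$ | $v$ |
|---|---|---|---|---|
| $A_j$ | $t_j$ | $0$ | $(1+t_j/3)/2$ | $1$ |
| $A'_j$ | $0$ | $t_j$ | $(1-t_j/3)/2$ | $1$ |
| $R_j$ | $t_j$ | $t_j$ | $0$ | $0$ |
| true model | $0$ | $0$ | $0$ | $0$ |

The models $R_j$ show that $d(p^*,\Theta)=0$. One query at $v$ eliminates all other models, which proves the claim about random sampling.

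Give each of $A_j$ and $A'_j$ unnormalized mass $2^{-j-2}$. Give $R_j$ a mass $b_j>0$ to be chosen below, with $\sum_jb_j\le1/2$. Suppose that the first $k$ queries lie in $\{a,a'\}$. The unnormalized posterior is $\mu+\nu$, where $\nu$ is carried by the $R_j$ and $\mu$ by the other models. Then
$$\mu(A_j),\ \mu(A'_j)\ge2^{-j-2}(1-t_j)^k,\qquad|\nu|=\sum_jb_j(1-t_j)^k.$$

*Gains at $\mu$.* Let $\omega=\mu\cdot p(1|a,\cdot)$ and $\omega'=\mu\cdot p(1|a',\cdot)$. The $A_j$ share an optimal classifier, and so do the $A'_j$. Since $\Phi$ is a weighted MOCU, $\Phi(\omega)=\Phi(\omega')=0$. Lemma 1(ii) now gives
$$\Gamma:=U(a;\mu)+U(a';\mu)\ge\Phi(\omega+\omega')\ge r_k:=\sup_jc_j(1-t_j)^k,$$
where $c_j=2^{-j-2}t_j\Phi(e_{A_j}+e_{A'_j})>0$.

Both outcomes at $z$ leave a vector that dominates $\frac12(\mu-\frac13(\omega+\omega'))$. By monotonicity and concavity,
$$U(z;\mu)\le\Phi(\mu)-\Phi\Big(\frac{\mu+(\mu-\omega)+(\mu-\omega')}3\Big)\le\frac\Gamma3.$$
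Also $U(v;\mu)=0$. The better of $a$ and $a'$ therefore beats both $z$ and $v$ by at least $\Gamma/6\ge r_k/6$.

*Choice of the masses.* For each $i$ there is $j$ with $(1-t_j)^{1/\alpha}>1-t_i$. Hence $(k+1)(1-t_i)^k/r_k^{1/\alpha}$ is bounded in $k$. For any $\kappa>0$, we can thus choose the $b_i$ so that
$$|\nu|\le\kappa\,r_k^{1/\alpha}/(k+1)\qquad\text{for all }k.$$
Take $\kappa$ with $16H\kappa^\alpha<1/6$. By Lemma 1(iii) with $B=1$, the next query again lies in $\{a,a'\}$. By induction, all queries do.

Since $r_k\le\Phi(\mu)\le2H|\mu|$ and $|\mu|\le1$, the same choice gives $|\nu|<|\mu|/(k+1)$. So the OBC always predicts class 1 at $v$, and the posterior mass of the $R_j$ tends to zero.

*Convergence of MOCU.* Suppose that $a$ is queried finitely often. Then the unnormalized mass of the $A_j$ is eventually constant, while that of the $A'_j$ tends to zero. The posterior concentrates on models with one optimal classifier. The case of $a'$ is symmetric.

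Suppose instead that both are queried infinitely often. Then $\mu(A_j)/\mu(A_{j+1})\to0$ and $\mu(A'_j)/\mu(A'_{j+1})\to0$ for every $j$, so the posterior escapes to large $j$. The optimal classifiers of these models differ only at $z$, where a wrong prediction costs $t_j/3\to0$. In every case, $\mathcal M(\pi^k)\to0$. ∎
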